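# Cutting Feedback Can Be Exponentially Harder than Standard Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut model prevents a suspect module from influencing a parameter $\varphi$ that it shares with a trusted module. The resulting cut distribution contains an intractable marginal likelihood. We study the worst-case cost of this term when the trusted posterior of $\varphi\in\mathbb R^k$ and the prior of the remaining parameter are Gaussian.

We construct models whose standard posterior has dimension, smoothness and log-Sobolev constants polynomial in $k$, and whose cut density is everywhere within a factor of two of the posterior density. The posterior can be sampled in polynomial time. Yet every algorithm needs $2^{k/2}/4$ likelihood evaluations or exact posterior draws to tell whether a cut probability is below $0.44$ or above $0.56$.

We then determine the cost up to a constant in the exponent. Suppose that the posterior has such polynomial regularity and that the log marginal likelihood is $L$-Lipschitz. For sufficiently small $\varepsilon$ and $1\le L\le\min(\sqrt k,1/\varepsilon)$, the optimal number of likelihood evaluations for estimating a cut probability to within $\varepsilon$ is $\binom{k+D}{k}^{\Theta(1)}$, where $D=L^2/\varepsilon^2$. A new algorithm that reweights ordinary posterior draws attains this bound.

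## 1 Introduction

Large Bayesian models are often assembled from modules of unequal reliability. Let data $Z$ depend on a parameter $\varphi$ through a trusted module, and let data $Y$ depend on $(\theta,\varphi)$ through a suspect one. The standard posterior and the cut distribution are

$$
\Pi=p(\theta|Y,\varphi)\,p(\varphi|Y,Z),\qquad P_{cut}=p(\theta|Y,\varphi)\,p(\varphi|Z).
$$

They differ through one function of $\varphi$, which we call the *feedback*:

$$
\frac{dP_{cut}}{d\Pi}=\frac1{r(\varphi)},\qquad r(\varphi)=\frac{p(Y|\varphi)}{\int p(Y|\varphi')\,p(\varphi'|Z)\,d\varphi'}. \tag{1}
$$

The marginal likelihood $p(Y|\varphi)$ is an integral over $\theta$, so standard Markov chain Monte Carlo (MCMC) does not apply directly.

Plummer (2015) showed that the cut sampler in BUGS does not target $P_{cut}$, and discussed nested and tempered alternatives. Jacob et al. (2017) raised the question of sampling the cut distribution in one stage. Later methods use couplings (Jacob et al., 2020), sequential Monte Carlo (Mathews et al., 2024) or variational approximation (Song et al., 2025). The Stochastic Approximation Cut algorithm (SACut) of Liu and Goudie (2020), which is our starting point, replaces the inner chains by a single auxiliary chain that learns $p(Y|\varphi)$ on a grid. Its authors note that the grid generally grows with the dimension of $\varphi$, and they leave the rate of convergence open.

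This design suggests a basic question. Cost bounds such as those of Mathews et al. (2024) depend on mixing times for the *conditional* distributions $p(\theta|Y,\varphi)$. Standard inference needs good mixing only for the *joint* distribution, and the auxiliary chain of SACut also moves jointly. If the joint distribution is easy to sample, can the marginal likelihood always be removed at polynomial cost?

In this article we show that it cannot, and we find the worst-case cost. We take $p(\varphi|Z)$ and $p(\theta)$ to be Gaussian and assume a smooth posterior satisfying a log-Sobolev inequality. Theorem 1 gives a lower bound exponential in $k=\dim\varphi$, even when $1/2\le r\le2$ and the dimension of $\theta$ and the regularity constants are polynomial in $k$. It applies to every method that accesses the likelihood through its values and gradients.

Theorems 2 and 3 give lower and upper bounds when $\log r$ is $L$-Lipschitz, $L\ge1$. For small $\varepsilon$ they match up to a constant in the exponent if either $1/2\le r\le 2$ or $L\le\min(\sqrt k,1/\varepsilon)$. The cost is then $k^{\Theta(L^2/\varepsilon^2)}$ for large $k$. It is polynomial in the dimension at each fixed accuracy, but cannot be polynomial in both $k$ and $1/\varepsilon$.

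To our knowledge, these are the first query lower bounds that separate cut inference from standard inference. The closest hardness result is due to Gupta et al. (2024), who use one-way functions to show that conditional sampling can be intractable when unconditional sampling is easy. Like them, we encode discrete information in the signs of coordinates. Hard conditionals alone do not make the cut hard, since $P_{cut}=\Pi$ whenever $r\equiv1$. Polynomial lower bounds are known for log-concave normalizing constants (Ge et al., 2020) and for sampling under a log-Sobolev inequality (Zhou and Suzuki, 2026). Papaspiliopoulos et al. (2026) and Micaletto (2026) study the estimation of normalizing constants from draws of the individual distributions, which are not available here.

Our lower bounds use the second moment method (Ingster and Suslina, 2003). Perturbing two functions by the same random pattern follows Robins et al. (2009). Our algorithm builds on low-degree Hermite estimation (Klivans et al., 2008; Kontonis et al., 2019).

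## 2 Main Result

Let $\theta\in\mathbb R^d$ have the standard Gaussian prior $\gamma_d$, and let $p(\varphi|Z)$ be the standard Gaussian measure $\gamma$ on $\mathbb R^k$. Write $\ell(\theta,\varphi)$ for $\log p(Y|\theta,\varphi)$, up to an additive constant. Every bounded $\ell$ arises from a single binary observation $Y$.

Norms $\|\cdot\|_j$ and inner products are taken under $\gamma$, and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\mathrm{poly}$ denotes a fixed polynomial.

**Assumption 1 (regular posterior).** For some $K\ge1$ we have $d\le K$ and $|\ell|\le K$, the gradient $\nabla\ell$ is $K$-Lipschitz, and $\Pi$ satisfies the log-Sobolev inequality with constant $K$:

$$
\mathrm{Ent}_\Pi(g)\le \frac K2\int\frac{|\nabla g|^2}{g}\,d\Pi\qquad\text{for all smooth }g>0.
$$

**Assumption 2 (Lipschitz feedback).** For some $L\ge1$, the function $\log p(Y|\varphi)$ is $L$-Lipschitz.

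Under Assumption 1, the unadjusted Langevin algorithm samples $\Pi$ to total variation error $\varepsilon$ with $\mathrm{poly}(K,k,1/\varepsilon)$ gradient evaluations. If also $1/2\le r\le2$, then $P_{cut}$ itself satisfies a log-Sobolev inequality with constant $4K$ (see Appendix A).

**Definition 1.** A *query* is either an evaluation of $(\ell,\nabla\ell)$ at a chosen point, or a request for an independent exact draw from $\Pi$. Algorithms may be adaptive and randomized. They know $d,k,K,L$ and both Gaussian distributions, and may perform unlimited computation between queries.

The lower bounds concern one probability for the parameter of interest,

$$
\psi=P_{cut}(\theta_1>0).
$$

### 2.1 Lower Bounds

**Theorem 1.** (a) For every $k\ge2$ there is a family of models, each satisfying Assumption 1 with $K\le\mathrm{poly}(k)$ and $1/2\le r\le2$, in which either $\psi<0.44$ or $\psi>0.56$. Any algorithm that decides which case holds, with probability at least $2/3$ on every model of the family, needs at least $2^{k/2}/4$ queries.

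(b) Let $0<\eta<1/2$ and $2^k\ge6/\eta$. The same holds for the two cases $\psi<\eta$ and $\psi>1-\eta$, with $K\le\mathrm{poly}(k,1/\eta)$, with $\eta/4\le r\le4/\eta$, and with the lower bound $\sqrt{\eta2^k}/5$.

A sampler whose $\theta$-marginal is within $0.05$ of the cut marginal in total variation would solve problem (a) in a constant number of runs. It therefore needs $c\,2^{k/2}$ queries.

To describe the dependence on accuracy, define for real $D\ge0$

$$
\mathcal N(k,D)=\binom{k+D}{k}=\prod_{j=1}^k\Big(1+\frac Dj\Big).
$$

For integer $D$, this is the dimension of the space of polynomials of degree at most $D$ in $k$ variables. Its logarithm is concave in $D$ and vanishes at zero, so

$$
\mathcal N(k,tD)\le\mathcal N(k,D)^t\qquad(t\ge1). \tag{2}
$$

**Theorem 2.** There are absolute constants $c,C_0,\varepsilon_0>0$ with the following property. Let $k\ge1$, $L\ge1$, $0<\varepsilon\le\varepsilon_0$ and $K\ge(kL/\varepsilon)^{C_0}$. Suppose that an algorithm estimates $\psi$ to within $\varepsilon$, with probability at least $2/3$, on every model satisfying Assumptions 1 and 2 and $1/2\le r\le2$. Then it needs at least $\mathcal N(k,L^2/\varepsilon^2)^c$ queries.

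### 2.2 Posterior Reweighting Algorithm

The $\varphi$-component of a posterior draw has density $r$ with respect to $\gamma$. We can therefore estimate $r$ from posterior draws and divide it out by rejection sampling.

Let $H_{\mathbf j}$ be the orthonormal Hermite polynomials on $\mathbb R^k$. For $\lambda\in[0,1]$ define the smoothing operator

$$
U_\lambda g(\varphi)=\mathbb E\,g\big(\lambda\varphi+\sqrt{1-\lambda^2}\,V\big),\qquad V\sim\gamma,
$$

which satisfies $U_\lambda H_{\mathbf j}=\lambda^{|\mathbf j|}H_{\mathbf j}$. Given a weight function $w$ and $n$ fresh posterior draws, we estimate $wr$ by

$$
\mathrm{Fit}(w)=\sum_{|\mathbf j|\le D}\Big(\frac1n\sum_{i=1}^n w(\varphi^{(i)})H_{\mathbf j}(\varphi^{(i)})\Big)H_{\mathbf j}.
$$

Strong feedback varies over many orders of magnitude, and division requires relative accuracy. We therefore first remove a smoothed version of $r$ and then fit what remains.

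> **Algorithm 1: Posterior reweighting**
>
> Choose a degree $D$, a sample size $n$, a smoothing level $\lambda$, and floors $a_1,a_2>0$.
>
> 1. Set $r_1=\max\{U_\lambda\mathrm{Fit}(1),\,a_1\}$. If $1/2\le r\le2$ is known, set $r_1=a_1=1$ instead.
> 2. Set $r_2=\max\{\mathrm{Fit}(1/r_1),\,a_2\}$.
> 3. Draw $(\theta,\varphi)\sim\Pi$ and accept it with probability $a_1a_2/\{r_1(\varphi)r_2(\varphi)\}$. Repeat as required.

**Theorem 3.** Let Assumption 2 hold and let $0<\varepsilon\le1/2$. The tuning parameters can be chosen as functions of $(k,L,\varepsilon)$, with

$$
n\le\big\{e^{L^2}\,\mathcal N(k,L^4+L^2/\varepsilon^2)\big\}^C,
$$

so that the following holds with probability at least $1-\varepsilon$ over steps 1 and 2. The acceptance rate in step 3 is at least $1/n$, and the law of an accepted draw is within $\varepsilon$ of $P_{cut}$ in total variation. If $1/2\le r\le2$, the same holds with $n\le\mathcal N(k,L^2/\varepsilon^2)^C$.

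The algorithm never samples from $p(\theta|Y,\varphi)$ at a prescribed $\varphi$. Fitting and evaluating its weights takes a number of arithmetic operations polynomial in $n$.

### 2.3 Optimal Cost

**Corollary 1.** Let $L\ge1$, $0<\varepsilon\le\varepsilon_0$ and $K=(kL/\varepsilon)^{C_0}$. Consider either

- (a) all models satisfying Assumptions 1 and 2 and $1/2\le r\le2$; or
- (b) all models satisfying Assumptions 1 and 2, where $L\le\min(\sqrt k,1/\varepsilon)$.

The least number of queries that suffices to estimate $\psi$ to within $\varepsilon$, with probability at least $2/3$ on every model of the class, is

$$
\mathcal N(k,L^2/\varepsilon^2)^{\Theta(1)}.
$$

The implied constants are absolute. The result holds whether or not exact posterior draws are allowed.

*Proof.* Theorem 2 gives the lower bound. Write $\mathcal N=\mathcal N(k,L^2/\varepsilon^2)$, and note that $k$, $L$ and $1/\varepsilon$ are at most $\mathcal N$. In case (b) we have $L^4\le L^2/\varepsilon^2$ and

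$$
\log\mathcal N\ge\min\big(k,\lfloor L^2/\varepsilon^2\rfloor\big)\log2\ge cL^2.
$$

By (2), Theorem 3 at accuracy $\varepsilon/10$ therefore has $n\le\mathcal N^C$ in both cases. The accepted draws among $Cn/\varepsilon^2$ further proposals estimate $\psi$ to within $\varepsilon$ with probability at least $3/4$.

Let $n'\le\mathcal N^C$ be the total number of posterior draws used. Replace each by an independent Langevin run with total variation error $1/(12n')$. This lowers the success probability by at most $1/12$ and uses $\mathcal N^C$ gradient evaluations in all. ∎

## 3 Properties of the Hard Models

We now construct regular models in which a likelihood evaluation reveals no more than one draw from an unknown distribution. This reduces the lower bounds to problems in statistical testing. Proofs are in Appendix B.

### 3.1 Likelihoods Built from a Table of Labels

Fix $\beta\ge2$, $R\ge1$ and $0<\delta\le10^{-4}$. A *table* assigns to each orthant $z\in\{-,+\}^d$ of the $\theta$-space a label $\xi_z$. A label is either blank or a point of $\mathbb R^k$ with $|\xi_z|\le R$.

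Let $\chi:\mathbb R\to[0,1]$ be a fixed even, piecewise polynomial $C^2$ function that is $0$ on $[-1/2,1/2]$ and $1$ outside $(-1,1)$. Put

$$
\lambda_0=\sqrt{1-1/\beta},\qquad \lambda(\theta)=\lambda_0\prod_{j=1}^d\chi(d\,\theta_j/\delta).
$$

Under $\gamma_d$, the variable $\lambda(\theta)$ is independent of the orthant, and it equals $\lambda_0$ with probability at least $1-\delta$.

The density of $\mathrm N(\lambda\xi,(1-\lambda^2)I)$ with respect to $\gamma$ is the Mehler kernel

$$
M_\lambda(\xi,\varphi)=(1-\lambda^2)^{-k/2}\exp\Big(\frac{|\xi|^2}2-\frac{|\lambda\varphi-\xi|^2}{2(1-\lambda^2)}\Big), \tag{3}
$$

which is also the integral kernel of $U_\lambda$. On a blank orthant set $\ell=0$. On any other orthant $z$ set

$$
\ell(\theta,\varphi)=\log M_{\lambda(\theta)}\big(\xi_z,T(\varphi)\big)-\log\mu(\theta). \tag{4}
$$

Here $T$ is a bounded 1-Lipschitz map, defined in Appendix B.1, that equals the identity outside a set of $\gamma$-measure at most $\delta$. The factor $\mu(\theta)$ makes $\int e^{\ell(\theta,\varphi)}\gamma(d\varphi)=1$.

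Near the coordinate hyperplanes the likelihood is flat, so a joint sampler can pass between orthants. Inside an orthant, $\varphi$ is drawn towards the label.

**Lemma 1 (Regularity).** Every table gives a model satisfying Assumption 1 with $K\le\mathrm{poly}(d,k,\beta,R,1/\delta)$. Any query can be answered by reading one label.

For $\sigma\in\{-,+\}$, let $r_\sigma(\varphi)$ be the mean of $e^{\ell(\theta,\varphi)}$ under $\gamma_d$ conditioned on $\operatorname{sign}\theta_1=\sigma$. Then

$$
r=\frac{r_++r_-}2,\qquad \psi=\int\frac{r_+}{r_++r_-}\,d\gamma. \tag{5}
$$

Let $q_\sigma\ge0$ be supported in the ball of radius $R$, with $\int q_\sigma\,d\gamma\le1$. Let $Q_\sigma$ be the law of a label that has density $q_\sigma$ with respect to $\gamma$ and is blank with the remaining probability. Define

$$
A=\int U_{\lambda(\theta)}\,\gamma_d(d\theta),\qquad \bar r_\sigma=1-\int q_\sigma\,d\gamma+Aq_\sigma.
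$$

**Lemma 2 (Averaging).** There is $d_0\le\mathrm{poly}(k,\beta,R,1/\delta)$ such that the following holds for $d\ge d_0$. Draw the labels independently, with $\xi_z\sim Q_{z_1}$. With probability at least $0.99$, both functions $r_\sigma-\bar r_\sigma\circ T$ and their gradients are bounded by $\delta$ everywhere.

We call such a table *good*, and take $d=d_0$ unless stated otherwise. On a random table, each newly read label is an independent draw from $Q_+$ or $Q_-$. By Lemma 1, **an algorithm making $n$ queries can therefore be simulated from $n$ independent draws from each of $Q_+$ and $Q_-$**.

### 3.2 Choice of the Label Distributions

Take $R=\sqrt{k/\delta}+1/\delta$. Let $\omega$ be the radial function that equals $1$ for $|\xi|\le\sqrt{k/\delta}$, decreases linearly to $0$ at $|\xi|=R$, and vanishes beyond. It is $\delta$-Lipschitz, and $\gamma(\omega\ne1)\le\delta$ by Markov's inequality.

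For Theorem 1 we place the information in the signs of the labels.

**Lemma 3 (Sign patterns).** Let $g_\pm:\mathbb R^k\to[0,\Gamma]$ depend only on the signs of the coordinates and have $\gamma$-mean one. Let $0<\tau\le1-2\delta$, $q_\sigma=\tau\omega g_\sigma$ and $\beta=k^2/\delta^2$. If $|r_\sigma-\bar r_\sigma\circ T|\le\delta$ for both $\sigma$, then

$$
1-\tau-\delta\le r_\sigma\le1-\tau+\tau\max g_\sigma+2\delta,
$$

$$
\Big|\psi-\int\frac{1-\tau+\tau g_+}{2-2\tau+\tau g_++\tau g_-}\,d\gamma\Big|\le\frac{C\Gamma\delta}{1-\tau}.
$$

For Theorem 2 we need a random pattern that is nearly uncorrelated with every fixed function but survives the smoothing by $A$.

**Lemma 4 (Random patterns).** Let $D'\ge1$ be an integer and let $\beta=64D'$. Let $J$ be the number of vectors $\nu\in\mathbb Z_{\ge0}^k$ with $|\nu|^2\le D'$, where $|\nu|$ is the Euclidean norm. Then $J\ge\mathcal N(k,D')^{1/4}$. If $J$ exceeds an absolute constant, there is a random function $s:\mathbb R^k\to[-1,1]$ such that

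- (i) $\mathbb E\exp\langle s,g\rangle\le\exp\{\|g\|^2/(2J)\}$ for every $g\in L^2(\gamma)$;
- (ii) with probability at least $0.99$, the function $u=A(\omega s)-\int\omega s\,d\gamma$ satisfies $\|u\|\ge1/8$.

## 4 Illustrative Examples

### 4.1 Three Accuracy Regimes

For $D\ge1$, the quantity $\log\mathcal N(k,D)$ is of order $\min(k,D)\log\{1+\max(k,D)/\min(k,D)\}$. Under the conditions of Corollary 1 this gives the following costs.

| Regime | Cut probability (optimal) | Standard posterior probability (upper bound) |
|---|---|---|
| $L^2/\varepsilon^2\le\sqrt k$ | $k^{\Theta(L^2/\varepsilon^2)}$ | $\mathrm{poly}(k,L,1/\varepsilon)$ |
| $L^2/\varepsilon^2\asymp k$ | $2^{\Theta(k)}$ | $\mathrm{poly}(k)$ |
| $L^2/\varepsilon^2\ge k^2$ | $(L/\varepsilon)^{\Theta(k)}$ | $\mathrm{poly}(L,1/\varepsilon)$ |

In the first regime, a polynomial fit is far cheaper than covering the bulk of $p(\varphi|Z)$ by a grid. In the other two, the exponential dependence on $k$ that a grid entails cannot be avoided.

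### 4.2 A Model with an Explicit Likelihood

A random table has no short description, but the difficulty does not depend on this. Let $N$ be a $k$-bit product of two distinct odd primes, and let $y$ have Jacobi symbol $1$ modulo $N$. Deciding whether $y$ is a square modulo $N$ is the quadratic residuosity problem. Its hardness for classical computers is a standard cryptographic assumption (Goldwasser and Micali, 1984).

**Proposition 1.** Each such pair $(N,y)$ defines a model satisfying Assumption 1 with $K\le\mathrm{poly}(k)$ and $1/2\le r\le2$. Given $(N,y)$, its log-likelihood and gradient can be evaluated to accuracy $\varepsilon$ in time $\mathrm{poly}(k,1/\varepsilon)$. An estimate of $\psi$ to within $10^{-3}$ determines whether $y$ is a square.

Under that assumption, no classical polynomial-time algorithm computes cut probabilities to this accuracy for all such models, even when it is given a program for the likelihood.

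## 5 Conclusion

We have shown that smoothness and a log-Sobolev inequality, which suffice for efficient standard inference, do not suffice for efficient cut inference. This remains so when the two densities are within a factor of two. For the classes in Corollary 1, estimating the feedback from posterior draws is optimal up to a constant in the exponent.

These are worst-case results. The conditionals $p(\theta|Y,\varphi)$ of our hard models are necessarily difficult to sample, since nested MCMC is efficient when they are easy. A polynomial guarantee for SACut, or for any other method, must therefore use further structure, such as well-behaved conditionals or low-dimensional feedback.

We have not determined the constants in the exponent. Our regularity constants grow polynomially with $k$, and the cost when the smoothness and log-Sobolev constants stay bounded remains open. The upper bound also relies on a Gaussian $p(\varphi|Z)$.

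## Appendix A Standard Results

We use the following facts, for which see Bakry et al. (2014).

- **Bakry–Émery criterion.** A density whose negative logarithm is $(1/K)$-strongly convex satisfies the log-Sobolev inequality with constant $K$.
- **Holley–Stroock perturbation.** Multiplying a density by a function $w>0$ multiplies its log-Sobolev constant by at most $\sup w/\inf w$.
- **Concentration.** Under a log-Sobolev inequality with constant $K$, a $\Lambda$-Lipschitz function $h$ satisfies $\mathbb E e^{t(h-\mathbb Eh)}\le e^{K\Lambda^2t^2/2}$. Standard Gaussian measures have $K=1$.
- **Hermite expansion.** We have $\int|\nabla g|^2d\gamma=\sum_{\mathbf j}|\mathbf j|\langle g,H_{\mathbf j}\rangle^2$. Writing $\mathsf P_D$ for the projection onto degree at most $D$, it follows that

$$
\|g-\mathsf P_Dg\|^2\le\frac{\|\nabla g\|^2}{D},\qquad \langle g,U_\lambda g\rangle\ge\|g\|^2-(1-\lambda)\|\nabla g\|^2. \tag{6}
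$$

- **Smoothing.** The operator $U_\lambda$ does not increase Lipschitz constants, and $|\nabla U_\lambda g|\le(1-\lambda^2)^{-1/2}\sup|g|$.

We also use Theorem 1 of Vempala and Wibisono (2019). Under Assumption 1, it states that the law $\pi_j$ of the $j$-th unadjusted Langevin iterate with step size $h\le1/\{4K(K+1)^2\}$ satisfies

$$
\mathrm{KL}(\pi_j\|\Pi)\le e^{-hj/K}\,\mathrm{KL}(\pi_0\|\Pi)+8h(d+k)K(K+1)^2.
$$

The start $\pi_0=\gamma_d\otimes\gamma$ has $\mathrm{KL}(\pi_0\|\Pi)\le2K$. Pinsker's inequality then gives the polynomial cost quoted in Section 2.

## Appendix B Proofs of the Main Text

### B.1 Proof of Lemma 1

*The map $T$.* By (3), for $\lambda\le\lambda_0$ and $|\xi|\le R$, the function $M_\lambda(\xi,\cdot)$, its gradient and its Hessian are bounded by

$$
B=\beta^{k/2+1}e^{R^2/2}.
$$

Set $b=\max\{8\beta R,\sqrt{2\log(8kB^2/\delta)}\}$, so that $b\le\mathrm{poly}(k,\beta,R,1/\delta)$. Let $\Psi$ be the even function with $\Psi(0)=0$ and

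$$
\Psi'(x)=x\quad(0\le x\le b),\qquad \Psi'(x)=\Big(b-\frac{x-b}{4\beta}\Big)_+\quad(x\ge b).
$$

Put $t(x)=\operatorname{sign}(x)\sqrt{2\Psi(x)}$ and $T(\varphi)=(t(\varphi_1),\dots,t(\varphi_k))$. Then $t(x)=x$ on $[-b,b]$, and $|t|\le b\sqrt{1+4\beta}$. For $x>b$ we have $t\ge b$, $t'=\Psi'/t$ and $t''=(\Psi''-t'^2)/t$. Hence $t'$ is continuous and, almost everywhere,

$$
0\le t'\le1,\qquad |t''|\le2/b,\qquad -1/(4\beta)\le\Psi''\le1.
$$

The set on which $T$ differs from the identity has $\gamma$-measure at most $2ke^{-b^2/2}\le\delta/(4B^2)$. Since $\int M_\lambda(\xi,\varphi)\gamma(d\varphi)=1$, this gives

$$
|\mu-1|\le\frac\delta{4B},\qquad \Big|\frac1\mu-1\Big|\le\frac\delta{2B}. \tag{7}
$$

*Smoothness.* With $\lambda=\lambda(\theta)$, the first term of (4) is

$$
\ell_0=-\frac k2\log(1-\lambda^2)-\frac{\lambda^2}{1-\lambda^2}\Big(\frac{|\xi_z|^2}2+\sum_j\Psi(\varphi_j)\Big)+\frac{\lambda}{1-\lambda^2}\sum_j\xi_{z,j}\,t(\varphi_j).
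$$

This function and its first two derivatives are bounded by $\mathrm{poly}(d,k,\beta,R,1/\delta)$.

Let $\Pi_\theta(d\varphi)=e^{\ell(\theta,\varphi)}\gamma(d\varphi)$. The gradient of $\log\mu$ is the $\Pi_\theta$-mean of $\nabla_\theta\ell_0$. Its Hessian is the mean of $\nabla^2_\theta\ell_0$ plus the covariance of $\nabla_\theta\ell_0$. Both are polynomially bounded. Since $\ell=0$ near the coordinate hyperplanes, the pieces on different orthants join smoothly. Thus $|\ell|\le K_1$ and $\nabla\ell$ is $K_1$-Lipschitz, for some $K_1\le\mathrm{poly}(d,k,\beta,R,1/\delta)$.

*Log-Sobolev inequality.* We follow the usual two-scale argument (see Lelièvre, 2009). We have $\Pi=\gamma_d(d\theta)\,\Pi_\theta(d\varphi)$. The matrix $\nabla_\varphi^2\ell$ is diagonal, with entries at most $1/4+2\beta R/b\le1/2$. Each $\Pi_\theta$ therefore satisfies the log-Sobolev inequality with constant $2$.

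For $g>0$ put $\bar g(\theta)=\Pi_\theta(g)$. Then

$$
\nabla\bar g=\Pi_\theta(\nabla_\theta g)+\mathrm{Cov}_{\Pi_\theta}(g,\nabla_\theta\ell).
$$

For a unit vector $v$, the function $v\cdot\nabla_\theta\ell$ is $K_1$-Lipschitz in $\varphi$. Concentration and the variational formula for entropy give, for every real $x$,

$$
x\,\mathrm{Cov}_{\Pi_\theta}(g,v\cdot\nabla_\theta\ell)\le\mathrm{Ent}_{\Pi_\theta}(g)+x^2K_1^2\,\bar g.
$$

Optimizing over $x$ and $v$ gives $|\mathrm{Cov}_{\Pi_\theta}(g,\nabla_\theta\ell)|^2\le4K_1^2\,\bar g\,\mathrm{Ent}_{\Pi_\theta}(g)$. By the Cauchy–Schwarz inequality,

$$
\frac{|\nabla\bar g|^2}{\bar g}\le2\,\Pi_\theta\Big(\frac{|\nabla_\theta g|^2}g\Big)+8K_1^2\,\mathrm{Ent}_{\Pi_\theta}(g).
$$

The log-Sobolev inequalities for $\gamma_d$ and $\Pi_\theta$ now yield

$$
\mathrm{Ent}_\Pi(g)=\mathrm{Ent}_{\gamma_d}(\bar g)+\int\mathrm{Ent}_{\Pi_\theta}(g)\,d\gamma_d\le(1+4K_1^2)\int\frac{|\nabla g|^2}g\,d\Pi.
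$$

*Queries.* An evaluation at $(\theta,\varphi)$ needs only the label of the orthant of $\theta$. A posterior draw is obtained by drawing $\theta\sim\gamma_d$, reading its label, and drawing $\varphi\sim\Pi_\theta$. ∎

### B.2 Proof of Lemma 2

Let $h_z(x)=\int M_{\lambda(\theta)}(\xi_z,x)\,\gamma_d(d\theta)$, with $h_z=1$ for a blank label. Let $\bar h_\sigma$ be the average of the $2^{d-1}$ functions $h_z$ with $z_1=\sigma$. Since $\lambda(\theta)$ is independent of the orthant, (7) shows that $r_\sigma-\bar h_\sigma\circ T$ and its gradient are bounded by $\delta/2$. This holds for every table.

For a random table, the $h_z$ are independent and have mean $\bar r_{z_1}$. They and their first two derivatives are bounded by $B$. The range of $T$ has a net of mesh $\delta/(8B)$ whose log-cardinality is at most $\mathrm{poly}(k,\beta,R,1/\delta)$.

Apply Hoeffding's inequality at a net point to the value and to each partial derivative of $\bar h_\sigma-\bar r_\sigma$. The value or the gradient exceeds $\delta/4$ in norm with probability at most

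$$
2(k+1)\exp\{-c\,2^d\delta^2/(kB^2)\}.
$$

Neither $B$ nor the net depends on $d$. A polynomial $d_0$ therefore makes the union bound over the net and both signs smaller than $0.01$.

Passing from the net to the whole range of $T$ adds at most $\delta/4$. Composing with the 1-Lipschitz map $T$ preserves both bounds. ∎

### B.3 Proof of Lemma 3

Under $\gamma$, the signs of the coordinates are independent of their absolute values. Hence $\int\omega g_\sigma\,d\gamma=\int\omega\,d\gamma\in[1-\delta,1]$. Together with $0\le A(\omega g_\sigma)\le\max g_\sigma$, this gives the bounds on $r_\sigma$.

Draw $\theta\sim\gamma_d$, and then standard Gaussian vectors $\varphi,\xi$ with coordinatewise correlation $\lambda(\theta)$. At correlation $\lambda_0$, a given coordinate has different signs in $\varphi$ and $\xi$ with probability

$$
\arccos(\lambda_0)/\pi\le\beta^{-1/2}=\delta/k.
$$

Thus $\omega(\xi)g_\sigma(\xi)=g_\sigma(\varphi)$ except with probability at most $3\delta$, and so $\|A(\omega g_\sigma)-g_\sigma\|_1\le3\Gamma\delta$. It follows that

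$$
\|r_\sigma-(1-\tau+\tau g_\sigma)\|_1\le C\Gamma\delta.
$$

Both functions in this norm are at least $(1-\tau)/2$. On that range the map $(x,x')\mapsto x/(x+x')$ is $C/(1-\tau)$-Lipschitz, so (5) gives the result. ∎

### B.4 Proof of Theorem 1

Let $\zeta<1$ be a power of two with $\zeta2^k\ge1$. Let $S$ be a uniformly random subset of $\{-,+\}^k$ of size $\zeta2^k$. Under the first hypothesis take

$$
g_+(\xi)=\zeta^{-1}\mathbf 1\{\operatorname{sign}\xi\in S\},\qquad g_-=1.
$$

Under the second, exchange $g_+$ and $g_-$. Draw the table with the label laws of Lemma 3. The family in the theorem consists of all good tables under either hypothesis.

Under the first hypothesis the integral in Lemma 3 equals

$$
\psi_0=\zeta\,\frac{1-\tau+\tau/\zeta}{2-\tau+\tau/\zeta}+(1-\zeta)\,\frac{1-\tau}{2-\tau}\le\zeta+1-\tau,
$$

and under the second it equals $1-\psi_0$.

- For (a), take $\zeta=1/4$, $\tau=0.49$ and a small absolute constant $\delta$. Then $\psi_0<0.432$ and $0.51-\delta\le r\le1.735+2\delta$.
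- For (b), take $\zeta\in(\eta/6,\eta/3]$, $\tau=1-\eta/3$ and $\delta=c\eta^3$. Then $\psi_0\le2\eta/3$ and $\eta/4\le r\le4/\eta$.

Lemmas 1–3 give the stated bounds on $K$ and $\psi$.

Now compare $n$ draws from each label law with the reference experiment in which $g_+=g_-=1$. The blank indicators and the absolute values of the coordinates have the same law in all three experiments. They are independent of the sign patterns, which we may generate for blank labels too.

Consider $n$ patterns drawn uniformly from $S$, averaged over $S$. A repeat occurs with probability at most $n^2/(2\zeta2^k)$. Conditional on no repeat, the patterns form a uniform tuple of distinct elements of $\{-,+\}^k$. Both statements also hold for patterns drawn from the whole cube. Each hypothesis is therefore within $n^2/(2\zeta2^k)$ of the reference experiment in total variation, and the two hypotheses are within $n^2/(\zeta2^k)$ of each other.

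A valid algorithm identifies the hypothesis with probability at least $0.99\cdot2/3=0.66$ in each case. Thus $n^2/(\zeta2^k)\ge0.32$, and so $n\ge\frac12\sqrt{\zeta2^k}$. This gives both lower bounds. ∎

### B.5 Proof of Lemma 4

*Counting.* Suppose that $D'\le k$, and let $m=\lfloor k/D'\rfloor+1\ge2$. Choosing at most one unit entry in each of $D'$ disjoint blocks of $m-1$ coordinates gives $J\ge m^{D'}$. On the other hand,

$$
\mathcal N(k,D')\le\{e(1+m)\}^{D'}\le m^{4D'}.
$$

If $D'>k$, let $m=\lfloor\sqrt{D'/k}\rfloor+1\ge2$. Then $J\ge m^k$, and $\mathcal N(k,D')\le\{e(1+m^2)\}^k\le m^{4k}$.

*Construction.* Let $x_j(\varphi)$ be $2\pi$ times the standard normal distribution function at $\varphi_j$. Under $\gamma$ the vector $x(\varphi)$ is uniform on $[0,2\pi]^k$, and each $x_j$ is $\sqrt{2\pi}$-Lipschitz. With independent standard Gaussian coefficients $G_\nu,G'_\nu$, define

$$
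F=\frac1{\sqrt J}\sum_\nu\big\{G_\nu\cos(\nu\cdot x)+G'_\nu\sin(\nu\cdot x)\big\},\qquad s=\sin F,
$$

where $\nu$ runs over the $J$ vectors in the statement. The trigonometric functions are orthogonal and have norm at most one. The map from the coefficients to $s\in L^2(\gamma)$ is therefore $J^{-1/2}$-Lipschitz. It is also odd, so $\mathbb E\langle s,g\rangle=0$. Gaussian concentration proves (i).

*Survival under smoothing.* At each point $F$ is standard normal, so $\mathbb E\|s\|^2=(1-e^{-2})/2>0.43$. Also

$$
\mathbb E\|\nabla s\|^2\le\mathbb E\|\nabla F\|^2\le2\pi D',
$$

and (i) gives $\mathbb E\langle s,1\rangle^2\le1/J$.

Let $s_0=s-\langle s,1\rangle$, so that $\|s_0\|\le1$. Each $U_\lambda$ is positive semidefinite, so $A\succeq\frac12U_{\lambda_0}$. By (6) and $1-\lambda_0\le1/\beta$,

$$
\mathbb E\|As_0\|\ge\mathbb E\langle s_0,As_0\rangle\ge\frac12\Big(0.43-\frac1J-\frac{2\pi}{64}\Big)\ge0.16
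$$

for large $J$. The quantity $\|As_0\|$ is $J^{-1/2}$-Lipschitz in the coefficients. For large $J$ it therefore exceeds $0.14$ with probability at least $0.99$. Finally,

$$
\|u-As_0\|\le\|(1-\omega)s\|\le\sqrt\delta\le0.01,
$$

which proves (ii). ∎

### B.6 Proof of Theorem 2

Set

$$
\alpha=2\cdot10^4\varepsilon,\qquad \alpha_\pm=\alpha\pm\tfrac12,\qquad D'=\Big\lfloor\frac{L^2}{64\alpha^2}\Big\rfloor,\qquad \beta=64D',\qquad \delta=c\varepsilon.
$$

Choose $\varepsilon_0$ so small that $\alpha\le1/2$ and Lemma 4 applies. This is possible uniformly in $k$ and $L$, because $J\ge(1+D')^{1/4}$.

Draw the table with label densities

$$
q_\sigma=\tfrac14\,\omega\,(1+\alpha_\sigma s).
$$

Under the null hypothesis $s=0$, and under the alternative $s$ is drawn as in Lemma 4. By Lemmas 1 and 2, Assumption 1 holds with $K=(kL/\varepsilon)^{C_0}$ for a suitable $C_0$.

*Good tables belong to the class.* With $v=A\omega-\int\omega\,d\gamma$, we have

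$$
\bar r_\sigma=1+\frac v4+\frac{\alpha_\sigma u}4,\qquad \frac{\bar r_++\bar r_-}2=1+\frac v4+\frac{\alpha u}4.
$$

Since $0\le(q_++q_-)/2\le3/8$, the second function takes values in $[5/8,11/8]$. Hence $1/2\le r\le2$ for a good table. The smoothing bounds give $|\nabla v|\le\delta$ and $|\nabla u|\le\sqrt\beta$. Therefore

$$
|\nabla\log r|\le2|\nabla r|\le2\delta+\frac\delta2+\frac{\alpha\sqrt\beta}2\le\frac{5\delta}2+\frac L2\le L.
$$

*The cut probabilities differ.* We have $\|v\|_1\le2\delta$, $|u|\le2$ and $\int u\,d\gamma=0$. For a good table, (5) gives

$$
\psi=\frac12+\frac1{16}\int\frac{u}{1+\alpha u/4}\,d\gamma+O(\delta)=\frac12-\frac\alpha{64}\int\frac{u^2}{1+\alpha u/4}\,d\gamma+O(\delta).
$$

Take the constant in $\delta=c\varepsilon$ so small that the error term is at most $\varepsilon/4$. Under the null, $\psi\ge1/2-\varepsilon/4$ with probability at least $0.99$. Under the alternative, with probability at least $0.98$ the table is good and $\|u\|\ge1/8$. Since $1+\alpha u/4\le5/4$, we then have

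$$
\psi\le\frac12-\frac{\alpha}{5120}+\frac\varepsilon4\le\frac12-3\varepsilon.
$$

A valid algorithm therefore reports a value above $1/2-3\varepsilon/2$ with probability at least $0.66$ under the null and at most $0.36$ under the alternative.

*The hypotheses cannot be distinguished.* Let $s'$ be an independent copy of $s$. For one label on side $\sigma$, consider the likelihood ratios of $s$ and of $s'$ against the null. The null expectation of their product is $1+\alpha_\sigma^2\langle s,g_{s'}\rangle$, where

$$
g_{s'}=\frac{\omega s'}4+\frac{\omega\int\omega s'\,d\gamma}{16\,\big(1-\frac14\int\omega\,d\gamma\big)},\qquad |g_{s'}|\le\frac13.
$$

The second term accounts for blank labels. For $n$ labels from each side, the chi-square divergence of the alternative mixture from the null thus satisfies

$$
1+\chi^2=\mathbb E\prod_\sigma\big(1+\alpha_\sigma^2\langle s,g_{s'}\rangle\big)^n\le\mathbb E\exp\big\{n(\alpha_+^2+\alpha_-^2)\langle s,g_{s'}\rangle\big\}\le\exp\Big(\frac{2n^2}{9J}\Big).
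$$

The last step uses $\alpha_+^2+\alpha_-^2\le2$ and Lemma 4(i), conditionally on $s'$.

If $n\le\sqrt J/2$, the total variation distance is at most $\frac12\sqrt{e^{1/18}-1}<0.13$. This contradicts the gap of $0.30$ found above. Hence $n>\frac12\mathcal N(k,D')^{1/8}$. For small $\varepsilon_0$, (2) shows that this is at least $\mathcal N(k,L^2/\varepsilon^2)^c$. ∎

### B.7 Proof of Theorem 3

It suffices to obtain error and failure probability $C\varepsilon$ for small $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ then changes only the constant in the exponent, by (2).

*Accuracy of a fit.* Let $0<w\le W$ and $0<e_0<1$, with $W\ge1$. We claim that if $n\ge\{\mathcal N(k,D)\,W\|r\|_5/(e_0\varepsilon)\}^C$, then

$$
\|\mathrm{Fit}(w)-\mathsf P_D(wr)\|\le e_0\quad\text{with probability at least }1-\varepsilon. \tag{8}
$$

The probability that some draw has $r>\sqrt n$ is at most $\|r\|_5^5/n$. Outside this event, the fit is unchanged when $w$ is replaced by $w\mathbf 1\{r\le\sqrt n\}$.

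After this replacement, each coefficient has variance at most $W^2/\sqrt n$. The total squared bias is at most $\|wr\mathbf 1\{r>\sqrt n\}\|^2\le W^2\|r\|_5^5\,n^{-3/2}$. Summing over the coefficients and using Markov's inequality proves (8).

*Step 1.* Let $f=\log r$. Concentration and $\int r\,d\gamma=1$ give $-L^2/2\le\int f\,d\gamma\le0$. Consequently

$$
\|r\|_j\le e^{jL^2/2}\quad(j\ge1),\qquad \int r^{-1}\,d\gamma\le e^{L^2}.
$$

Take $\lambda=1-1/(2L^2)$, and put $\tilde r=U_\lambda r$ and $\rho=r/\tilde r$. Both $\log r$ and $\log\tilde r$ are $L$-Lipschitz.

For independent $V,V'\sim\gamma$, the two vectors

$$
\varphi,\ \varphi'=\sqrt{\tfrac{1+\lambda}2}\,V\pm\sqrt{\tfrac{1-\lambda}2}\,V'
$$

are standard Gaussian with correlation $\lambda$. Given $V$, the difference $\Delta=f(\varphi)-f(\varphi')$ is an odd 1-Lipschitz function of $V'$. Thus $\mathbb E e^{x\Delta}\le e^{x^2/2}$ for all real $x$. We have $1/\rho(\varphi)=\mathbb E[e^{-\Delta}|\varphi]$, and Jensen's inequality gives $\rho(\varphi)\le\mathbb E[e^{\Delta}|\varphi]$. Hence

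$$
\|\rho\|_4\le C,\qquad \|1/\rho\|\le C,\qquad |\nabla\rho|\le2L\rho. \tag{9}
$$

Set $a_1=\varepsilon^4e^{-L^2}$, and choose $e_0$ so that $e^{2L^2}(2e_0)^{1/2}a_1^{-3/2}=\varepsilon$. Then $\log(1/e_0)\le C\{L^2+\log(1/\varepsilon)\}$. We can therefore choose an integer $D$ with

$$
L^2/\varepsilon^2\le D\le C(L^4+L^2/\varepsilon^2),\qquad \lambda^D\|r\|\le e_0.
$$

By (8), the function $\hat r=U_\lambda\mathrm{Fit}(1)$ satisfies $\|\hat r-\tilde r\|\le2e_0$ with probability at least $1-\varepsilon$.

Let $h=r/r_1$. On $\{\tilde r<a_1\}$ we have $0\le h\le\rho$. This set has measure at most $a_1\int\tilde r^{-1}d\gamma\le a_1\int r^{-1}d\gamma\le\varepsilon^4$. On its complement,

$$
\Big|\frac1{r_1}-\frac1{\tilde r}\Big|\le\min\Big(\frac1{a_1},\frac{|\hat r-\tilde r|}{a_1^2}\Big)\le a_1^{-3/2}|\hat r-\tilde r|^{1/2}.
$$

Hölder's inequality on the two sets gives

$$
\|h-\rho\|\le\varepsilon\|\rho\|_4+\|r\|_4\,a_1^{-3/2}(2e_0)^{1/2}\le C\varepsilon. \tag{10}
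$$

If $1/2\le r\le2$, take instead $\rho=h=r$, $a_1=1$, $e_0=\varepsilon$ and $D=\lceil L^2/\varepsilon^2\rceil$. Then (9) holds directly, $\|h-\rho\|=0$, and $\|r\|_5\le2$.

*Step 2.* Condition on a successful step 1 and apply (8) with $w=1/r_1\le1/a_1$. By (6), (9) and (10), with probability at least $1-\varepsilon$,

$$
\|\mathrm{Fit}(1/r_1)-\rho\|\le e_0+\|h-\rho\|+\frac{\|\nabla\rho\|}{\sqrt D}\le C\varepsilon.
$$

Take $a_2=\sqrt\varepsilon$. Since $(\sqrt\varepsilon-\rho)_+\le\varepsilon/(4\rho)$, applying the floor gives $\|r_2-\rho\|\le C\varepsilon$.

Where $r_2\ge\rho/2$ we have $1/r_2\le2/\rho$. Elsewhere $\rho-r_2>r_2\ge\sqrt\varepsilon$, so $1/r_2\le|\rho-r_2|/\varepsilon$. It follows that $\|1/r_2\|\le C$, and hence

$$
\int\Big|\frac{r}{r_1r_2}-1\Big|\,d\gamma\le\|h-r_2\|\,\|1/r_2\|\le C\varepsilon. \tag{11}
$$

*Step 3.* By (1), an accepted draw has density proportional to $r/(r_1r_2)$ with respect to $P_{cut}$. The $\varphi$-marginal of $P_{cut}$ is $\gamma$, so the total variation error is at most the left side of (11). The acceptance rate is

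$$
a_1a_2\int\frac r{r_1r_2}\,d\gamma\ge\frac{a_1a_2}2.
$$

A sample size $n$ within the bound stated in the theorem satisfies both the requirement of (8) and $n\ge2/(a_1a_2)$. ∎
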